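# Speed of synchronization beyond integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Exact rates and a critical coupling in reciprocal networks

**Abstract.** We determine how fast synchrony is restored in networks of inhibitory pulse-coupled oscillators whose stability is governed by many operators instead of one matrix. We treat the first order dynamics on reciprocal networks of fixed degree $k\ge3$ with equal couplings, for neurons with a convex voltage equation. Perturbations are independent and identically distributed, either Gaussian or bounded, and the limit of large networks is taken before that of long times. Let $a$ be the weight of a neuron's own spike time, and $w$ the share of the remaining weight carried by its last incoming pulse. On locally tree-like networks the spread of the spike times has the asymptotic decay factor $a+2(1-a)\sqrt{w(1-w)}$ per period if $w<1/2$. It does not decay exponentially if $w\ge1/2$. For Gaussian perturbations, no reciprocal wiring of the same degree is faster. For the logarithmic oscillators of Mirollo and Strogatz, where the first order map is exact near synchrony, the synchronization time therefore diverges at a finite coupling $\varepsilon_c$. Beyond it, the mean spike time after a uniformly distributed perturbation relaxes as $t^{1-\varepsilon/\varepsilon_c+o(1)}$. We also show that on large random regular networks the delay of a single neuron is eventually passed to all neurons in the proportion $\max\{0,1-1/(2w)\}$.

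**Inhibitory neurons that fire almost together correct their timing by averaging the arrival times of the pulses they receive. For the leaky integrate-and-fire neuron all pulses count equally, and the speed of synchronization is given by an eigenvalue. For other standard neurons late pulses count more than early ones. The weights then change whenever the firing order changes, and there is no single matrix to diagonalize. We show that the speed can still be computed exactly in large, sparse, regular networks with mutual connections. A group of late neurons holds itself back, because each member listens mostly to its latest partner. Once the last pulse outweighs all the others together, such groups no longer dissolve. Exponential synchronization ends at this point, and the latest neurons begin to set the phase of the whole network.**

## I. Introduction

Neurons coupled by delayed inhibitory pulses can fire in stable synchrony even if their wiring is irregular [2,3]. Timme, Geisel and Wolf [1] asked how fast this state is restored after a perturbation, and they identified the main obstacle. The effect of a pulse depends on how many pulses precede it, so the first order return map has a different matrix for different firing orders. They showed that these matrices coincide for leaky integrate-and-fire neurons. In that case Random Matrix Theory predicts a speed that grows with the coupling strength, up to a limit set by the in-degree [1,4].

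The single-matrix case is now well understood. It has been compared across topologies [5], and the second eigenvalue is known rigorously for random regular directed networks and related ensembles [6–8]. For reciprocal networks of degree $k$, the relevant number is Kesten's spectral radius $2\sqrt{k-1}/k$ [9]. Asymptotically no wiring does better [10], and random wiring attains it [11]. For the multi-operator problem, stability was proved in [1,3], but we know of no exact speed on a sparse random network.

Here we solve this problem for reciprocal, locally tree-like networks of fixed degree with equal couplings, and for neurons with a convex voltage equation. Our results concern the first order map and independent random perturbations. The speed is measured in the large network limit. It equals the spectral value only if all pulses have equal weight, and it vanishes once the last pulse carries half of the input weight. For the logarithmic rise function of Mirollo and Strogatz [12] this happens at a finite coupling strength. We also find the exponent of the algebraic relaxation beyond the transition, and we describe the phase on which a large finite network finally agrees.

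Several ingredients have a history. We represent the dynamics by a random walk that a controller may steer, as in the theory of biased and time-biased walks [13,14]. The threshold $1/2$ is the localization threshold of a walk biased towards one vertex [15,16]. The extreme case in which a single pulse determines the next spike occurs for strongly resetting oscillators [17]. Slow relaxation caused by rare regions is familiar from disordered systems [18]. Our use of Ehrhard's inequality [19] follows Kwapień and Paouris–Valettas (see [20]). The main new steps are a bound that holds for all sequences of firing orders at once, and a correlation argument showing that the true dynamics attains its rate.

Section II defines the model, and Section III rewrites it as a steered walk. Sections IV and V bound the spread of the spike times from above and from below. Section VI combines the bounds into the speed and the critical coupling. Section VII treats the regime beyond the transition, and Section VIII treats finite networks. Section IX lists what remains open.

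## II. Model and first order map

### A. Oscillators

We use the model of [1]. Each of $N$ phases $\phi_i$ grows at unit rate. At $\phi_i=1$ the oscillator fires and is reset to $0$. After a delay $\tau\in(0,1)$ its pulse changes the phase $\phi$ of each receiver to $U^{-1}(U(\phi)+\varepsilon/k)$. Here $\varepsilon<0$, every oscillator has $k\ge3$ inputs, and $U'>0$, $U''<0$.

Between pulses the voltage $V=U(\phi)$ obeys $\dot V=f(V)$, where $f=U'\circ U^{-1}$. **Throughout, we assume that $f$ is convex on $[U(\tau)+\varepsilon,U(\tau)]$.** This covers leaky, quadratic and exponential integrate-and-fire neurons in the range where $U$ is concave, and the logarithmic rise function below. For concave $f$ all results hold with "early" and "late" exchanged.

Put
$$p_n=\frac{f(U(\tau)+n\varepsilon/k)}{f(U(\tau)+\varepsilon)},\qquad 0\le n\le k .$$
To first order, an oscillator gives the weight $p_0$ to its own perturbation and the weight $p_n-p_{n-1}$ to that of the sender of its $n$th pulse [1, Sec. IV]. We count pulses from the last one and set
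$$a=p_0,\qquad w_n=\frac{p_{k+1-n}-p_{k-n}}{1-a},\qquad w=w_1 .$$
The number $a\in(0,1)$ is called $A_0$ in [1]. Since $f$ is decreasing and convex,
$$w_1\ge\dots\ge w_k>0,\qquad \sum_n w_n=1 .$$

Let $x_i(t)$ be the lateness of oscillator $i$ in period $t=0,1,2,\dots$, relative to the unperturbed orbit. The first order dynamics is $x(t+1)=F(x(t))$ with
$$F(x)_i=a\,x_i+(1-a)\sum_{n=1}^k w_n\,x_{i,[n]}, \tag{1}$$
where $x_{i,[1]}\ge\dots\ge x_{i,[k]}$ are the values at the inputs of $i$. All theorems below concern this map. Leaky integrate-and-fire neurons have $w_n=1/k$.

### B. The logarithmic rise function

Let $U(\phi)=b^{-1}\ln(1+(e^b-1)\phi)$ with $b>0$ [12]. A pulse then multiplies $\phi+1/(e^b-1)$ by $q=e^{b\varepsilon/k}$. Thus time that elapses while $n$ pulses of the volley are still to come counts towards the next spike with the factor $q^n$. It follows that
$$a=q^k,\qquad (1-a)\,w_n=(1-q)\,q^{n-1}. \tag{2}$$

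No linearization is involved. It is only required that every oscillator receives the whole volley between two of its own spikes. This holds if the spread of the spike times is less than $\min\{\tau,1-\tau\}$, and (1) never increases the spread. For such perturbations, (1) is the exact dynamics.

### C. Networks and perturbations

A network is *reciprocal* if all its connections are mutual, so that it is a simple $k$-regular graph. A sequence of such networks with $N\to\infty$ is *locally tree-like* if, for each fixed radius, the fraction of balls that contain a cycle tends to zero. Random regular networks are the main example. We write $\mathbb T$ for the infinite $k$-regular tree and $o$ for one of its vertices.

Unless stated otherwise, the $x_i(0)$ are independent, identically distributed and not constant. They are either Gaussian or bounded. Since $F$ commutes with shifts and positive scalings, Gaussian variables may be taken to be standard. For bounded variables, $M$ denotes the top of the support.

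For a sequence of networks we define the spread $\sigma(t)$ by
$$\sigma(t)^2=\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_i\Big(x_i(t)-\frac1N\sum_jx_j(t)\Big)^2 . \tag{3}$$
The value $x_i(t)$ depends only on the ball of radius $t$ about $i$. So at fixed $t$ the network average has variance $O(1/N)$, and for locally tree-like networks $\sigma(t)$ is the standard deviation of $x_o(t)$ on $\mathbb T$. On $\mathbb T$ we also use
$$\bar x(t)=\mathbb E\,x_o(t),\qquad \sigma_1(t)=\mathbb E\,|x_o(t)-\bar x(t)| .$$

Positive constants $c,C$ may depend on $F$ and on the law of the perturbation, and may change from line to line. A ball of radius $t$ has at most $(k+1)^t$ vertices.

## III. Multiple operators as a steered random walk

Call a matrix $A$ *admissible* if each row $i$ has $a$ on the diagonal, the numbers $(1-a)w_1,\dots,(1-a)w_k$ in some order at the inputs of $i$, and zeros elsewhere. By the rearrangement inequality, $F(x)\ge Ax$ componentwise. Equality holds if every row is ordered according to $x$. Iterating gives
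$$F^t(x)_i=\max_{\nu\in\mathcal N_t(i)}\langle\nu,x\rangle , \tag{4}$$
where $\mathcal N_t(i)$ is the finite set of $i$th rows of products of $t$ admissible matrices. Each $\nu$ is the law after $t$ steps of a walk from $i$ whose transition weights may be permuted freely at every place and time.

By (4), $F^t(x)_i$ is an increasing convex function of $x$, and
$$|F^t(x)_i-F^t(x')_i|\le\max_{\nu\in\mathcal N_t(i)}\langle\nu,|x-x'|\rangle . \tag{5}$$

Put $\omega=\min\{a,(1-a)w_k\}$. Every $\nu\in\mathcal N_t(i)$ gives mass at least $\omega^t$ to each vertex within distance $t$ of $i$. On a finite connected network the range
$$\Delta(t)=\max_ix_i(t)-\min_ix_i(t)$$
therefore tends to zero. All $x_i(t)$ converge to a *common phase* $\Theta$, which lies between the minimum and the maximum at every time.

Finally, $\mathbb T$ covers every connected $k$-regular graph. Lifting a configuration to $\mathbb T$ commutes with $F$, and admissible matrices lift to admissible matrices.

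## IV. How well can the walk be concentrated?

The sequence of operators selected by the dynamics is unknown. We avoid it by showing that every sequence leaves a definite amount of randomness in the endpoint of the walk.

Draw independent letters from $\{0,1,\dots,k\}$, with probability $a$ for $0$ and $(1-a)w_n$ for $n\ge1$. Keep a stack, initially empty. A letter $n\ge2$ is put on the stack. The letter $1$ removes the top letter, if there is one, and the letter $0$ does nothing. The height $D_t$ of the stack is a Markov chain. It rises with probability $(1-a)(1-w)$ and, when positive, falls with probability $(1-a)w$.

**Lemma 1.** *On $\mathbb T$, every $\nu\in\mathcal N_t(o)$ is the law of a vertex $X$ with the following property. There is a $\sigma$-field $\mathcal G$ that determines $D_t$ such that, given $\mathcal G$, the letters on the stack are independent with probabilities $w_n/(1-w)$, $2\le n\le k$, and $X$ is an injective function of the word they form.*

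*Proof.* Every vertex has at least $k-1$ inputs that are farther from $o$ than itself. Fix $k-1$ of them. At a given step, label them $j_2,\dots,j_k$ in decreasing order of their transition probabilities. Only one input has been left out, so $j_n$ has probability at least $(1-a)w_n$.

We can therefore generate the step from a letter. On $0$ the walk stays. On $n\ge2$ it moves to $j_n$. On $1$ it uses an auxiliary random number to move according to the remaining probability, whose total is $(1-a)w$.

Let $\mathcal G$ record the auxiliary numbers, the positions of the letters $0$ and $1$, and the values of all letters that are removed by time $t$. Which letters are removed depends only on these positions. Hence the surviving letters have the stated conditional law.

Fix this information and take two different surviving words. The two walks agree up to the first differing letter. There they move from one vertex into two different branches leading away from $o$. This letter is never removed. So at each later time, the letters $n\ge2$ drawn since then are at least as numerous as the letters $1$. Each of the former increases the distance from $o$ by one, and each of the latter decreases it by at most one. Neither walk can leave its branch, and the endpoints differ. ∎

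Define
$$\lambda=\begin{cases}a+2(1-a)\sqrt{w(1-w)}, & w\le1/2,\\ 1,& w\ge1/2.\end{cases} \tag{6}$$

**Lemma 2.** *On $\mathbb T$, every $\nu\in\mathcal N_t(o)$ satisfies $\|\nu\|_2\le\lambda^t$.*

*Proof.* For $w\ge1/2$ this holds because $\nu$ is a probability vector. Otherwise let $r=\sqrt{w/(1-w)}<1$. Since $w_n\le w$,
$$\sum_{n\ge2}\Big(\frac{w_n}{1-w}\Big)^2\le r^2 .$$
By Lemma 1 the conditional law of $X$ has Euclidean norm at most $r^{D_t}$. The triangle inequality gives $\|\nu\|_2\le\mathbb E\,r^{D_t}$. From a positive height, one step multiplies $r^{D_t}$ on average by
$$a+(1-a)\big(w/r+(1-w)r\big)=\lambda .$$
From height zero, $w/r$ is replaced by the smaller number $w$. Hence $\mathbb E\,r^{D_t}\le\lambda^t$. ∎

By (5), $x_o(t)$ is thus a convex function of the initial values with Euclidean Lipschitz constant at most $\lambda^t$. Convex 1-Lipschitz functions of independent Gaussian or uniformly bounded variables have Gaussian tails about their mean, with constants independent of the dimension [21]. Therefore
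$$\mathbb P\big(|x_o(t)-\bar x(t)|>z\lambda^t\big)\le Ce^{-cz^2},\qquad z>0 . \tag{7}$$

## V. Persistence of local delays

### A. An inequality for conditional means

Suppose for now only that $x(0)$ is a random field on $\mathbb T$ for which, at each time, all $x_i(t)$ have the same integrable law. The ordered average in (1) is at least the plain average of the inputs. It exceeds $\bar x(t)$ by at most the sum of their absolute deviations from $\bar x(t)$. Hence
$$0\le\bar x(t+1)-\bar x(t)\le k\,\sigma_1(t). \tag{8}$$

Call an event $\mathcal E$ of positive probability *delaying* if
$$h_i(t):=\mathbb E[x_i(t)\mid\mathcal E]-\bar x(t)\ge0\qquad\text{for all }i,t .$$
Harris' inequality [22] states that increasing functions of independent variables are nonnegatively correlated. For independent initial values, every increasing event is therefore delaying.

**Lemma 3.** *For each $\mu\in(0,\lambda)$ there are a number $\rho>\mu$ and a finitely supported probability vector $\ell$ with $\ell_o>0$, both depending only on $F$ and $\mu$, such that for every delaying event and all $t\ge t_0$,*
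$$\frac{\sigma_1(t)}{\mathbb P(\mathcal E)}\ \ge\ \rho^{\,t-t_0}\Big[\langle\ell,h(t_0)\rangle-k\sum_{u=t_0}^{t-1}\rho^{\,t_0-u-1}\sigma_1(u)\Big]. \tag{9}$$

*Proof.* Let $v=\min\{w,1/2\}$. Define a stochastic matrix $B$ with diagonal $a$ as follows. Row $o$ weights all neighbours equally. Every other row gives $(1-a)v$ to the neighbour closer to $o$ and shares the rest equally among the other neighbours.

Averaging over all admissible rows gives a row of this form with $1/k$ in place of $v$. Averaging over those that put $w_1$ on the closer neighbour gives one with $w$ in place of $v$. Since $1/k\le v\le w$, each row of $B$ is a convex combination of admissible rows. Thus $F(x)\ge Bx$.

Let $Q$ be the restriction of $B$ to the ball of radius $R$ about $o$. Let $\rho$ be its Perron eigenvalue and $\ell$ its normalized left Perron vector, which is positive on the ball. Apply $Q$ to the nonnegative function
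$$\Big(\frac v{1-v}\Big)^{d/2}\sin\frac{\pi d}{R+1}$$
of the distance $d$ from $o$. This shows that
$$\rho\ge a+2(1-a)\sqrt{v(1-v)}\,\cos\frac{\pi}{R+1}.$$
The right side tends to $\lambda$, so we can fix $R$ with $\rho>\mu$.

Take conditional expectations in $x(t+1)\ge Bx(t)$. Using $h\ge0$ and (8), we obtain
$$\langle\ell,h(t+1)\rangle\ge\rho\,\langle\ell,h(t)\rangle-k\,\sigma_1(t).$$
Iterate this from $t_0$ and use $h_i(t)\le\sigma_1(t)/\mathbb P(\mathcal E)$. ∎

A local delay that is large compared with the present and future spread thus decays no faster than $\rho^t$. The next two lemmas allow us to find such delays for independent initial values.

### B. Gaussian perturbations

Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** *For Gaussian perturbations, every $t_0$ and every $z>1$, there is an increasing event of probability $1-\Phi(z)$ for which $h_o(t_0)\ge\frac12(z-1)\,\sigma_1(t_0)$.*

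*Proof.* By (4), the distribution function $G$ of $Y=x_o(t_0)$ is continuous and strictly increasing on $\mathbb R$. For a convex function of a Gaussian vector, Ehrhard's inequality implies that $\Phi^{-1}\circ G$ is concave [19; 20, Sec. 2]. Hence $Y=\psi(Z)$, where $Z=\Phi^{-1}(G(Y))$ is standard normal and $\psi$ is increasing and convex. The event $\mathcal E=\{Z>z\}$ is increasing.

Subtract a constant so that $\psi(0)=0$, and put $\kappa=\mathbb E\,\psi(|Z|)$. Convexity gives $|\psi(-u)|\le\psi(u)$ for $u>0$. So $\mathbb E|\psi(Z)|\le\kappa$ and $\sigma_1(t_0)\le2\kappa$. Also $\psi(u)/u$ is nondecreasing for $u>0$, which gives
$$\frac{\mathbb E[\psi(Z)\mid Z>z]}{\mathbb E[Z\mid Z>z]}\ge\frac{\mathbb E[\psi(Z)\mid Z>0]}{\mathbb E[Z\mid Z>0]}\ge\kappa .$$
Thus $h_o(t_0)\ge z\kappa-\kappa$. ∎

### C. Bounded perturbations

Put $y=M-x\ge0$, so that $y_i(t)=\min_{\nu\in\mathcal N_t(i)}\langle\nu,y(0)\rangle$. Fix $\eta_0>0$ with $\mathbb P(y_i(0)\ge\eta_0)\ge\eta_0$. Call a vertex *$J$-exceptional* if $y(0)<\eta_0$ on the whole ball of radius $J$ about it. This ball has at least $2^J$ vertices, so
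$$\mathbb P(i\text{ is }J\text{-exceptional})\le e^{-\eta_02^J},\qquad y_i(J)\ge\eta_0\,\omega^J\ \text{ if it is not}. \tag{10}$$

**Lemma 5.** *For bounded perturbations, $M-\bar x(t)\ge t^{-C}$ for all large $t$.*

*Proof.* Take the least $J$ with $\eta_02^J\ge t\ln(k+1)+1$. Then $J=O(\ln t)$. With probability at least $1/2$, no vertex within distance $t$ of $o$ is $J$-exceptional. In that case $y_o(t)\ge\eta_0\omega^J$. ∎

## VI. Synchronization speed and critical coupling

### A. The exact speed

**Theorem 1.** *Consider the map (1) on a sequence of reciprocal networks of degree $k\ge3$ with $N\to\infty$. Let $\sigma(t)$ and $\lambda$ be given by (3) and (6).*

*(a) For Gaussian perturbations and any wiring, $\limsup_{t\to\infty}\sigma(t)^{1/t}\ge\lambda$.*

*(b) For Gaussian perturbations on locally tree-like networks, $\sigma(t)\le C\lambda^t$ and $\lim_{t\to\infty}\sigma(t)^{1/t}=\lambda$.*

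*(c) For bounded perturbations on locally tree-like networks, $\sigma(t)\le C\lambda^t$ and $\limsup_{t\to\infty}\sigma(t)^{1/t}=\lambda$.*

*Proof.* The upper bounds follow from (7). For the lower bounds fix $\mu\in(0,\lambda)$, and take $\rho$ and $\ell$ from Lemma 3.

(a) Map $o$ to a uniformly chosen vertex of the network. Extend this to a covering of its component by matching neighbours uniformly at random. Every vertex of $\mathbb T$ then has a uniformly distributed image, so Section V A applies to the lifted field. The limit superior over $N$ of its mean absolute deviation at time $t$ is at most $\sigma(t)$.

Given the covering, the event $\{x_o(0)>z\}$ is increasing, and its probability $1-\Phi(z)$ does not depend on the covering. It is therefore delaying, with $h_o(0)\ge z$. Suppose that $\sigma(t)\le C\mu^t$ for all $t$. Letting $N\to\infty$ in (9) with $t_0=0$ gives
$$\sigma(t)\ge(1-\Phi(z))\,\rho^t\Big[\ell_oz-\frac{kC}{\rho-\mu}\Big].$$
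For large $z$ the bracket is positive, which is a contradiction.

(b) Choose $z$ such that $\frac12\ell_o(z-1)=1+k/(\rho-\mu)$. Given $t$, let $t_0$ maximize $\mu^{-u}\sigma_1(u)$ over $0\le u\le t$. Then
$$\sum_{u=t_0}^{t-1}\rho^{\,t_0-u-1}\sigma_1(u)\le\frac{\sigma_1(t_0)}{\rho-\mu}.$$
For the event of Lemma 4, the bracket in (9) is at least $\sigma_1(t_0)$. Hence
$$\sigma(t)\ge\sigma_1(t)\ge(1-\Phi(z))\,\mu^{t-t_0}\sigma_1(t_0)\ge(1-\Phi(z))\,\sigma_1(0)\,\mu^t . \tag{11}$$
Here $z$ does not depend on $t$, and $\mu<\lambda$ was arbitrary.

(c) Suppose that $\sigma(t)\le C\mu^t$. By (8), $\bar x(t)$ increases exponentially fast to a limit $\bar x_\infty$. Lemma 5 forces $\bar x_\infty<M$.

Let $\mathcal E$ be the event that all initial values within distance $t_0$ of the support of $\ell$ exceed $(M+\bar x_\infty)/2$. It is increasing, has positive probability, and gives $\langle\ell,h(t_0)\rangle\ge(M-\bar x_\infty)/2$. The term subtracted in (9) is at most $kC\mu^{t_0}/(\rho-\mu)$. For a large fixed $t_0$ we obtain $\sigma(t)\ge c\rho^t$ for all $t\ge t_0$, again a contradiction. ∎

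The synchronization time, in periods, is therefore $\tau_{\rm syn}=-1/\ln\lambda$ for $w<1/2$. For equal weights, (6) reduces to the spectral value
$$\lambda_{\rm spec}=a+(1-a)\frac{2\sqrt{k-1}}{k}.$$
Any dependence on the order of arrival makes $w>1/k$, and hence $\lambda>\lambda_{\rm spec}$. The individual weights $w_2,\dots,w_k$ do not enter. As $w$ increases to $1/2$,
$$\tau_{\rm syn}\sim\frac{2}{(1-a)(1-2w)^2},$$
and $\tau_{\rm syn}$ is infinite for $w\ge1/2$.

### B. Logarithmic oscillators

By (2), $1/w=1+q+\dots+q^{k-1}$. Define $q_c\in(1/2,1)$ and $\varepsilon_c<0$ by
$$q_c+q_c^2+\dots+q_c^{k-1}=1,\qquad \varepsilon_c=\frac kb\ln q_c . \tag{12}$$
Then
$$\lambda=q^k+2\sqrt{(1-q)(q-q^k)}\qquad\text{for }|\varepsilon|<|\varepsilon_c| , \tag{13}$$
and $\lambda=1$ for $|\varepsilon|\ge|\varepsilon_c|$. The speed vanishes both at zero coupling and at $\varepsilon_c$, so it is largest at an intermediate coupling (Table I).

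| $b\lvert\varepsilon\rvert$ | 0.5 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\tau_{\rm syn}$ | 8.6 | 6.6 | 8.6 | 17 | 51 | 487 | $\infty$ |
| $-1/\ln\lambda_{\rm spec}$ | 7.0 | 4.2 | 2.9 | 2.6 | 2.5 | 2.4 | 2.4 |

*Table I. Synchronization time from Eq. (13) for $k=8$, where $b|\varepsilon_c|\approx5.51$, and the spectral value at the same $a$.*

### C. Partly reciprocal networks

The slowing down does not need all connections to be mutual. Consider the tree in which each vertex has $m\ge2$ mutual partners, $k-m$ one-way inputs and $k-m$ one-way outputs. Let $\sigma(t)$ be the standard deviation of $x_o(t)$ there. Put $W=w_1+\dots+w_m$ and $v=\min\{w,W/2\}$. For Gaussian perturbations,
$$a+2(1-a)\sqrt{v(W-v)}\ \le\ \liminf_{t\to\infty}\sigma(t)^{1/t}\ \le\ \limsup_{t\to\infty}\sigma(t)^{1/t}\ \le\ \lambda . \tag{14}$$

Indeed, Lemmas 1, 2 and 4 hold unchanged. In Lemma 3, use the ball formed by mutual connections. Give the shares $w_{m+1},\dots,w_k$ to the one-way inputs and $v\in[W/m,w]$ to the partner closer to $o$, and divide $W-v$ equally among the other partners. At $o$, divide $W$ equally. The bound on $\rho$ then holds with $W-v$ in place of $1-v$, and the proof of (11) gives (14).

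For logarithmic oscillators with $|\varepsilon|\ge|\varepsilon_c|$, the left side of (14) equals $1-q^m+q^k$. The synchronization time is then at least $q_c^{-m}-1\ge1.6^m-1$, however small the fraction $m/k$ may be.

## VII. Algebraic relaxation beyond the critical coupling

What replaces exponential decay? In this section $w>1/2$. Define $s\in(0,1)$ and $\beta>0$ by
$$\sum_{n=2}^k\Big(\frac{w_n}{w}\Big)^s=1,\qquad\beta=\frac1s-1 . \tag{15}$$
The solution is unique. Between $s=0$ and $s=1$ the sum decreases from $k-1$ to $\vartheta=(1-w)/w<1$.

### A. Confining the walk to a finite set

For a word $\mathbf n$ in the letters $2,\dots,k$, put $g(\mathbf n)=\prod_l(w_{n_l}/w)$. We use the usual stopping-set count for self-similar sets [23]. For $0<\eta\le1/2$, let $\mathcal C_\eta$ be the set of words with $g\le\eta$ whose proper prefixes all have $g>\eta$. Every infinite word has exactly one prefix in $\mathcal C_\eta$, so (15) gives $\sum_{\mathcal C_\eta}g^s=1$. Words in $\mathcal C_\eta$ have $c\eta\le g\le\eta$ and length at most $C\ln(1/\eta)$. Consequently
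$$\eta^{-s}\le|\mathcal C_\eta|\le C\eta^{-s},\qquad\sum_{\mathcal C_\eta}g\le\eta^{1-s}. \tag{16}$$

For a vertex $j$ of $\mathbb T$, fix an admissible matrix $A^{(j)}$ in which every other vertex gives $w_1$ to its neighbour closer to $j$. Then $j$ and one of its neighbours give $w_1$ to each other. On each side of this edge, label a vertex by the word of weight indices along the path from the edge to it. Detailed balance shows that
$$\pi_j(i)=\Big(1-\frac1{2w}\Big)\,g(\text{word of }i) \tag{17}$$
is invariant for $A^{(j)}$. It is a probability vector, because $2\sum_{d\ge0}\vartheta^d=2w/(2w-1)$.

**Lemma 6.** *Let $K$ be large.*

*(a) There is a set $S_j$ of at most $CK$ vertices, within distance $C\ln K$ of $j$, with $\pi_j(S_j^c)\le K^{-\beta}$.*

*(b) If $|S|\le K$ and $t\ge C\ln K$, then $\nu(S^c)\ge K^{-\beta}(\ln K)^{-C}$ for all $\nu\in\mathcal N_t(o)$.*

*Proof.* (a) Take $\eta^{-s}=K$, and let $S_j$ consist of the vertices with $g>\eta$. On each side of the central edge these are the inner nodes of a $(k-1)$-ary tree with leaves $\mathcal C_\eta$. Hence $|S_j|\le2|\mathcal C_\eta|$. The vertices whose word starts with $\mathbf n$ have total mass $g(\mathbf n)$. Now use (16).

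(b) Take $\eta^{-s}=K\ln^2K$. By (16), at least $2K$ words in $\mathcal C_\eta$ share one length $d=O(\ln K)$. The stack height has a constant downward drift, so it converges exponentially fast in total variation to its invariant law $(1-\vartheta)\vartheta^d$. For $t\ge C\ln K$ we therefore have $\mathbb P(D_t=d)\ge c\vartheta^d$.

On this event, Lemma 1 shows that at least $K$ of the chosen words lead to endpoints outside $S$. Each has conditional probability $g\,\vartheta^{-d}\ge c\eta\,\vartheta^{-d}$. Thus
$$\nu(S^c)\ge cK\eta=cK^{-\beta}(\ln K)^{-2/s}. \qquad ∎$$

Part (b) says that time-dependent steering cannot improve the exponent achieved by the fixed matrix $A^{(j)}$.

**Lemma 7.** *For bounded perturbations on $\mathbb T$ and large integers $K$, there is a time $t_K=O(\ln K)$ with*
$$\mathbb P\big(y_o(t_K)<K^{-\beta}(\ln K)^{-C}\big)\le e^{-K}.$$

*Proof.* Take the least $J$ with $\eta_02^J\ge\ln^2K$, so that $J=O(\ln\ln K)$. Put $K'=K(k+1)^{2J}$. Choose $L=O(\ln K)$ such that Lemma 6(b) applies to sets of size $K'$ at time $L$, and let $t_K=L+J$.

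Let $S$ be the set of $J$-exceptional vertices within distance $L$ of $o$. If $|S|>K'$, a greedy choice yields $K$ of them whose balls of radius $J$ are disjoint. By (10) and independence, this has probability at most
$$\big((k+1)^Le^{-\ln^2K}\big)^K\le e^{-K}.$$
Otherwise (10) and Lemma 6(b) give
$$y_o(t_K)\ge\eta_0\,\omega^J\min_{\nu\in\mathcal N_L(o)}\nu(S^c)\ge K^{-\beta}(\ln K)^{-C}. \qquad ∎$$

### B. The exponent

We now need values near $M$ to be not too rare:
$$\mathbb P(x_i(0)>M-\eta)\ge\eta^\alpha\quad\text{for some }\alpha>0\text{ and all small }\eta>0. \tag{18}$$
Uniform distributions and distributions with finitely many values satisfy (18).

**Theorem 2.** *Let $w>1/2$, and let the perturbation on $\mathbb T$ be bounded and satisfy (18). Then, as $t\to\infty$,*
$$M-\bar x(t)=t^{-\beta+o(1)},\qquad\sum_{u\ge t}\sigma_1(u)=t^{-\beta+o(1)} .$$
*For logarithmic oscillators, $\beta=\varepsilon/\varepsilon_c-1$.*

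*Proof.* Take $K=\lceil t\ln(k+1)\rceil+1$, and apply Lemma 7 at all vertices within distance $t$ of $o$. With probability at least $1/2$, the lower bound on $y(t_K)$ holds at all of them. It then holds for $y_o(t)$ as well. Hence $M-\bar x(t)\ge t^{-\beta}(\ln t)^{-C}$.

For the converse take $K=\lfloor t/\ln^2t\rfloor$. Call $j$ *late* if $y(0)<t^{-\beta}$ on $S_j$. By (18), this has probability at least $e^{-CK\ln t}=e^{-o(t)}$. Within distance $\frac12(1-a)(2w-1)t$ of $o$ there are at least $e^{ct}$ vertices with disjoint sets $S_j$. One of them is late, except with probability at most $e^{-t}$.

Fix a late vertex $j$ among them, and run the walk from $o$ with the matrix $A^{(j)}$. Until it hits $j$, its distance to $j$ has drift $-(1-a)(2w-1)$. By Hoeffding's inequality it hits $j$ by time $t$, except with probability $e^{-ct}$. By invariance of $\pi_j$, a walk started at $j$ is outside $S_j$ at any given time with probability at most $\pi_j(S_j^c)/\pi_j(j)$. Since $y(0)$ is bounded, Lemma 6(a) gives
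$$y_o(t)\le t^{-\beta}+C\big(K^{-\beta}+e^{-ct}\big).$$
Taking expectations proves the first claim.

For the second claim we reverse (8). For ordered numbers $x_{[1]}\ge\dots\ge x_{[k]}$,
$$\sum_n\Big(w_n-\frac1k\Big)x_{[n]}=\frac1k\sum_{n<n'}(w_n-w_{n'})(x_{[n]}-x_{[n']})\ge\frac{w_1-w_k}{k}\,(x_{[1]}-x_{[k]}).$$
So $\bar x(t+1)-\bar x(t)\ge c\,\mathbb E|x_i(t)-x_j(t)|$ for two distinct neighbours $i,j$ of $o$.

Backhausz, Szegedy and Virág [24] proved that any automorphism-equivariant, square-integrable function of i.i.d. labels on $\mathbb T$ has correlation at most $(d+1-2d/k)(k-1)^{-d/2}$ at distance $d$. For $d=2$ this is at most $5/6$. Apply it to the indicators of $\{x_i(t)>z\}$, and let $P(z)$ be their mean. Then
$$\mathbb E|x_i(t)-x_j(t)|\ge\frac16\int2P(z)(1-P(z))\,dz\ge\frac16\,\sigma_1(t),$$
because the integral is the mean distance between two independent copies of $x_o(t)$. Thus the increments of $\bar x$ are comparable to $\sigma_1$, and summing them gives the second claim.

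For the weights (2), equation (15) reads $q^s=q_c$. Hence $s=\varepsilon_c/\varepsilon$. ∎

## VIII. Finite networks and their common phase

Let $G_N$ be a uniformly random simple $k$-regular graph, independent of the perturbation. Put $t_*=\lfloor\frac15\log_{k-1}N\rfloor$. We use three standard facts, where "with high probability" means with probability tending to one as $N\to\infty$.

- With high probability $G_N$ is connected [25].
- For $L\le t_*$, the expected number of vertices whose ball of radius $L$ contains a cycle is $O((k-1)^{2L})$. This follows by exploring the ball in the pairing model [25].
- With high probability no ball of radius $t_*$ contains more than one cycle [26, Lemma 2.1].

### A. The range of the spike times

In [1] the distance from synchrony is measured in the maximum norm. The factor $\lambda$ also governs the range of the spike times over all neurons.

**Theorem 3.** *On $G_N$, for Gaussian or bounded perturbations, with high probability*
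$$\max_i|x_i(t)-\bar x(t)|\le C(t+1)^{3/2}\lambda^t\sqrt{\ln N}\qquad\text{for all }t\le t_* . \tag{19}$$
*If the perturbation is Gaussian, $t=t(N)\le t_*$ and $t/\ln\ln N\to\infty$, then $\Delta(t)^{1/t}\to\lambda$ in probability.*

*Proof.* Condition on the graph and fix $i$. If the ball of radius $t_*$ about $i$ is a tree, then (7) gives the bound at $i$ for all $t\le t_*$, except with probability $N^{-2}$.

Suppose that the ball contains one cycle. Attach trees with fresh independent initial values to its boundary, to obtain an infinite $k$-regular graph $\Gamma$ with one cycle. This does not change $x_i(t)$ for $t\le t_*$. Next delete an edge $\{j,j'\}$ of the cycle and attach a fresh branch at each of its ends. The result is a copy of $\mathbb T$ with independent initial values. Call its solution $x'$.

Except with probability $N^{-2}$, (7) gives $|x'(u)-\bar x(u)|\le C\lambda^u\sqrt{\ln N}$ for all $u\le t_*$ at $i$, $j$, $j'$ and the two new neighbours. On the vertices of $\Gamma$ we then have
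$$x'(u+1)=F_\Gamma(x'(u))+\zeta(u),$$
where $\zeta(u)$ is supported on $\{j,j'\}$ and bounded by $C\lambda^u\sqrt{\ln N}$.

For each length, at most two non-backtracking paths from $i$ end on the cycle. So $j$ and $j'$ together have at most $2(t+1)$ lifts within distance $t$ of a lift of $i$. By Lemma 2 and the Cauchy–Schwarz inequality, every $\nu\in\mathcal N_{t-u-1}(i)$ on $\Gamma$ gives them mass at most $\sqrt{2(t+1)}\,\lambda^{t-u-1}$. Telescoping with (5) yields
$$|x_i(t)-x'_i(t)|\le C\sum_{u<t}\sqrt{t+1}\;\lambda^{t-u-1}\lambda^u\sqrt{\ln N}.$$
A union bound over $i$ proves (19), and with it the upper bound on $\Delta(t)$.

For the lower bound, with high probability there are at least $cN^{3/5}$ disjoint balls of radius $t$ that are trees. Given the graph, the values at their centres are independent copies of $x_o(t)$. By the Paley–Zygmund inequality, two such copies differ by at least $\sigma_1(t)/2$ with probability at least $\sigma_1(t)^2/(8\sigma(t)^2)$. By (7) and (11) this is $e^{-o(t)}=N^{-o(1)}$. Hence with high probability some pair does so, and $\Delta(t)\ge\sigma_1(t)/2$. Now use (11). ∎

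### B. Who sets the phase?

For leaky integrate-and-fire neurons on a reciprocal regular network, $\Theta$ is the average of the initial values, and each neuron has influence $1/N$. In the next theorem, time tends to infinity first and $N$ afterwards.

**Theorem 4.** *Let $\Theta$ be the common phase of (1) on $G_N$.*

*(a) If one fixed neuron is delayed by $\xi>0$ and all others are unperturbed, then in probability*
$$\frac\Theta\xi\ \to\ \max\Big\{0,\;1-\frac1{2w}\Big\}.$$
*The limit is a lower bound for $\Theta/\xi$ on every finite connected $k$-regular network.*

*(b) For bounded independent perturbations and $w<1/2$, $\Theta$ converges in probability to a constant smaller than $M$.*

*(c) For bounded independent perturbations satisfying (18) and $w>1/2$, with high probability $M-\Theta=(\ln N)^{-\beta+o(1)}$.*

*Proof.* First let $w>1/2$, and lift the solution on any finite connected $k$-regular network to a solution $\tilde x$ on $\mathbb T$. Since $F(\tilde x)\ge A^{(j)}\tilde x$ and $\pi_j$ is invariant, $\langle\pi_j,\tilde x(t)\rangle$ is nondecreasing. Hence
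$$\Theta\ge\langle\pi_j,\tilde x(0)\rangle\qquad\text{for every }j. \tag{20}$$

(a) Take $\xi=1$. The lower bound is trivial for $w\le1/2$. Otherwise it follows from (17) and (20), with $j$ a lift of the delayed neuron.

For the upper bound, consider the distance from $o$ of a walk on $\mathbb T$ that always gives $w_1$ to the neighbour closer to $o$. Let $\chi_t(d)$ be the probability that this distance is $0$ at time $t$ when started at $d$. The differences $\gamma_t(d)=\chi_t(d)-\chi_t(d+2)$ satisfy
$$\gamma_{t+1}(d)=a\gamma_t(d)+(1-a)\big[w\gamma_t(d-1)+(1-w)\gamma_t(d+1)\big],\qquad d\ge0,$$
with $\gamma_t(-1)=0$. They are nonnegative at $t=0$, and hence at all times. So in the radial profile $\chi_t$ the closer neighbour always has the largest value. This profile is therefore the solution of (1) on $\mathbb T$, and its maximum lies at $d=0$ or $d=1$.

The distance chain is irreducible and aperiodic, and it is positive recurrent exactly when $w>1/2$. By (17), both $\chi_t(0)$ and $\chi_t(1)$ tend to $\max\{0,1-1/(2w)\}$. For fixed $t$, the ball of radius $t+1$ about the delayed neuron is a tree with high probability. Then $\Theta\le\max_d\chi_t(d)$. Let $t\to\infty$.

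(b) By (7) and (8), $\bar x(t)$ converges exponentially fast. By Lemma 5 its limit is smaller than $M$. Apply (19) at $t=t_*$.

(c) Take $K=\lfloor\ln N/(\ln\ln N)^2\rfloor$ in Lemma 6(a). There are $N^{1-o(1)}$ vertices $j$ of $\mathbb T$ whose sets $S_j$ have disjoint images in the network. By (18), $y(0)<(\ln N)^{-\beta}$ holds on a given image with probability at least $N^{-o(1)}$. With high probability it holds on one of them, and (20) gives
$$M-\Theta\le(\ln N)^{-\beta}+CK^{-\beta}.$$

Conversely, take $K=\lceil2\ln N\rceil$, with $J$, $L$ and $t_K$ as in the proof of Lemma 7. With high probability, $y_i(t_K)\ge K^{-\beta}(\ln K)^{-C}$ at every vertex whose ball of radius $t_K$ is a tree.

With high probability, only $(\ln N)^{O(1)}$ vertices lie within distance $L$ of the remaining ones. A ball with at most one cycle still contains one complete branch, so (10) holds at these vertices too. Each is $J$-exceptional with probability at most $e^{-\ln^2K}$, and with high probability none is. The remaining vertices therefore satisfy $y_i(t_K)\ge\eta_0\omega^J\ge(\ln K)^{-C}$. Since $M-\Theta\ge\min_iy_i(t_K)$, the claim follows. ∎

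## IX. Conclusion

For large reciprocal, locally tree-like networks of fixed degree and neurons with a convex voltage equation, the multi-operator problem has the explicit speed (6). It depends on the neuron model only through the weight of the neuron's own spike and the weight of the last pulse. For Gaussian perturbations it is also a speed limit for every reciprocal wiring of the same degree. The spectral formula is the special case of equal weights.

The solution shows a transition that leaky integrate-and-fire networks do not have. For $w<1/2$, independent perturbations are averaged away exponentially fast, and one neuron has no effect on the phase of a large random network. For $w>1/2$, bounded perturbations satisfying (18) relax algebraically towards the latest possible spike time, and one late neuron shifts the entire network. Logarithmic oscillators pass from the first regime to the second when inhibition is made stronger.

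Several questions remain open. At fixed $N$ the range eventually decays exponentially for every $w$, but we have not determined that final rate, and Theorem 3 stops at times of order $\ln N$. The constants in our lower bounds can be small, so the asymptotic rate may set in late. At $w=1/2$ we have excluded exponential decay but have not found the decay law. Unequal degrees, non-monotone pulse weights, and finite perturbations for rise functions other than the logarithmic one are not covered. For partly reciprocal networks, the bounds (14) leave a gap.

## References

[1] M. Timme, T. Geisel, and F. Wolf, Chaos **16**, 015108 (2006); arXiv:q-bio/0510046.

[2] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[4] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074101 (2004).

[5] C. Grabow, S. Grosskinsky, and M. Timme, Eur. Phys. J. B **84**, 613 (2011).

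[6] S. Coste, Ann. Inst. H. Poincaré Probab. Statist. **57**, 644 (2021).

[7] Y. He and J. Huang, arXiv:2609.05297 (2026).

[8] C. Bordenave and Y. Zhu, arXiv:2611.07104 (2026).

[9] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959).

[10] A. Nilli, Discrete Math. **91**, 207 (1991).

[11] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[12] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[13] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, Combinatorica **16**, 1 (1996).

[14] S. Olesker-Taylor, T. Sauerwald, and J. Sylvester, arXiv:2412.13109 (2024).

[15] R. Lyons, Ann. Probab. **18**, 931 (1990).

[16] V. Sood and P. Grassberger, Phys. Rev. Lett. **99**, 098701 (2007).

[17] J. Nishimura and E. J. Friedman, Phys. Rev. Lett. **106**, 194101 (2011).

[18] T. Vojta, J. Phys. A **39**, R143 (2006).

[19] A. Ehrhard, Math. Scand. **53**, 281 (1983).

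[20] G. Paouris and P. Valettas, Ann. Probab. **46**, 1441 (2018); arXiv:1611.01723.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[22] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[23] J. E. Hutchinson, Indiana Univ. Math. J. **30**, 713 (1981).

[24] Á. Backhausz, B. Szegedy, and B. Virág, Random Structures Algorithms **47**, 424 (2015); arXiv:1305.6784.

[25] N. C. Wormald, in *Surveys in Combinatorics 1999* (Cambridge University Press, 1999), p. 239.

[26] E. Lubetzky and A. Sly, Duke Math. J. **153**, 475 (2010).
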